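# How stable is synchronization in noisy leaky integrate and fire networks of finite size? A threshold with a square root correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully connected excitatory networks of $N$ identical leaky integrate and fire neurons, with suprathreshold input and Brownian noise of vanishing intensity $\varepsilon$. The synaptic weights are at least $m$, and $pm$ is the distance from reset to threshold. For large $N$, we prove that if $N\ge 2p-c\sqrt N$, the long-run fraction of synchronized firings tends to one for every choice of the weights. If $N\le 2p-C\sqrt N$, we construct weights for which this fraction is exponentially small in $1/\varepsilon$, although the synchronized state is locally stable. The exponent of the example is optimal up to a constant factor.

## 1 Introduction

In an excitatory neural network, one spike can start an avalanche in which every neuron fires. Noise can break this complete synchronization, and the interactions can restore it. Whether synchronization is what one observes over a long period depends on the balance between the two effects.

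Without noise, Mirollo and Strogatz (1990) proved that uniformly coupled leaky integrate and fire oscillators synchronize from almost every initial state. For arbitrary weights bounded below by $m>0$, Catsigeras and Guiraud (2013) and Catsigeras (2014) obtained synchronization from every initial state when the number of neurons exceeds a quantity of order $m^{-2}$. In networks with delays, heterogeneous weights can be designed to produce other periodic patterns (Denker et al., 2004).

With noise, Newhall et al. (2010) computed the probability of repeated total firings under Poisson input. DeVille and Peskin (2008) studied switches between synchrony and asynchrony in a discrete model with synaptic failures. The work closest to ours is that of Guiraud and Tanré (2016), who treat Brownian noise of intensity $\varepsilon$ and prove two theorems. First, a synchronized network of any size is synchronized again at its next firing, with a probability exponentially close to one as $\varepsilon\to0$. Second, under a quadratic condition on the size, synchronization appears within a bounded number of firings with high probability. Both theorems depend on the weights only through $m$.

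These results concern a fixed number of firings. It is natural to try to improve them to the statement that, for small noise, almost all firings are synchronized in the long run. In the present paper we determine how far this improvement is possible. Let $p$ be the distance from reset to threshold divided by $m$. For large $N$, the statement holds for all weights when $N\ge2p-c\sqrt N$, and fails for some weights when $N\le 2p-C\sqrt N$. This threshold differs from the one for fast synchronization, which is $2p-O(1)$. Between the two, exponentially long unsynchronized transients exist, but the noise still selects synchronization.

We compare the costs of entering and leaving the unsynchronized regime, in the spirit of Freidlin and Wentzell (1998). That local stability does not determine long-run occupation is an old observation (Landauer, 1975), as is the use of bundles of units to gain reliability (von Neumann, 1956). Our example relies on a difference of speeds. The synchronized oscillation is slow, which gives the noise time to displace a few strongly connected neurons. These neurons then launch a fast unsynchronized oscillation, in which they are reset too often for the noise to act on them. For the converse, we delay and recruit only $O(2p-N)$ neurons at a time, with a delay that doubles at each attempt.

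Section 2 recalls the model and Section 3 states the results. Section 4 describes the example. The proofs are in Section 5, and the Appendix contains the large deviation estimates.

## 2 Model

We use the model of Guiraud and Tanré (2016). Let $I=\{1,\dots,N\}$, $\gamma>0$ and $\alpha\le V_r<\theta<\beta$. The initial state $x$ belongs to $[\alpha,\theta)^N$. While all the potentials are below $\theta$, they satisfy
$$dV^i=\gamma(\beta-V^i)\,dt+\sqrt\varepsilon\,dW^i,$$
where the $W^i$ are independent Brownian motions.

Let $\tau_1<\tau_2<\cdots$ be the times at which some potential reaches $\theta$. The set of neurons that fire at $\tau_n$ is $J(n)=\bigcup_qJ^q(n)$. Here $J^0(n)=\{i:V^i(\tau_n-)=\theta\}$, and $J^{q+1}(n)$ consists of the neurons $i$ outside $J^0(n)\cup\dots\cup J^q(n)$ such that
$$V^i(\tau_n-)+\sum_{j\in J^0(n)\cup\dots\cup J^q(n)}H_{ji}\ge\theta. \tag{1}$$
The neurons of $J(n)$ are reset to $V_r$. Any other neuron $i$ receives the kick $\sum_{j\in J(n)}H_{ji}$. We write $X_0=x$ and $X_n=V(\tau_n)$.

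We denote by $\mathcal H(N,m)$ the set of weight matrices whose entries are all at least $m>0$. The index of the first synchronized firing is
$$\nu=\inf\{n\ge1:J(n)=I\}.$$
Let $\mathbb P_0$ and $\mathbb E_0$ refer to the initial state $(V_r,\dots,V_r)$. From this state the synchronized firings form a renewal sequence, so almost surely
$$\lim_{n\to\infty}\frac1n\operatorname{Card}\{l\le n:J(l)=I\}=\frac1{\mathbb E_0\nu}=:f_\varepsilon(H).$$
For small $\varepsilon$, Theorem 3.2(i) below shows that the limit is the same from every initial state.

## 3 Results

We introduce the dimensionless parameters
$$p=\frac{\theta-V_r}{m},\qquad \Delta=2p-N,\qquad \kappa=\frac{\min\{\max(\Delta,1),N\}^2}{N}.$$
In particular $\kappa=(2p-N)^2/N$ when $p\le N\le2p-1$.

The constants $0<c<C$ in the theorems depend only on $\gamma,\beta,\theta,V_r$. The network is fixed when $\varepsilon\to0$, and "small $\varepsilon$" may depend on all its parameters.

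**Theorem 3.1.** *There are constants $c,C$ such that the following holds for all $N$ and $m$.*

*(i) If $\kappa\le c$, then $f_\varepsilon(H)\to1$ as $\varepsilon\to0$ for every $H\in\mathcal H(N,m)$.*

*(ii) If $\kappa\ge C$, there is $H\in\mathcal H(N,m)$ such that $f_\varepsilon(H)\le e^{-c\kappa/\varepsilon}$ for small $\varepsilon$.*

*(iii) For every $H\in\mathcal H(N,m)$, we have $f_\varepsilon(H)\ge e^{-C\kappa/\varepsilon}$ for small $\varepsilon$.*

For large $N$, part (i) applies when $N\ge2p-\sqrt{cN}$ and part (ii) when $N\le2p-\sqrt{CN}$. Equivalently, the critical minimal weight for long-run stability is
$$m=(\theta-V_r)\left(\frac2N-\Theta(N^{-3/2})\right).$$

The networks of part (ii) satisfy the stability theorem of Guiraud and Tanré, namely $\mathbb P_0(\nu=1)\ge(1-e^{-\gamma m^2/4\varepsilon})^N$ for small $\varepsilon$. Yet almost none of their firings are synchronized. If $Nm$ is kept at a fixed value below $2(\theta-V_r)$, all their weights are of order $1/N$ and $\kappa$ is of order $N$.

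We now turn to the number of firings needed to synchronize.

**Theorem 3.2.** *There are constants $c,C$ such that the following holds for all $N$ and $m$.*

*(i) For every $H\in\mathcal H(N,m)$ and small $\varepsilon$,*
$$\sup_{x\in[\alpha,\theta)^N}\mathbb E_x\nu\le e^{C\kappa/\varepsilon}.$$

*(ii) If $\min(\Delta,N)\ge C$, there are $H\in\mathcal H(N,m)$ and a nonempty open subset of $(V_r,\theta)^N$ on which, for small $\varepsilon$,*
$$\mathbb P_x\big(\nu\le e^{c\kappa/\varepsilon}\big)\le e^{-c\kappa/\varepsilon}.$$

*(iii) If $\Delta<0$, then for every $H\in\mathcal H(N,m)$ we have $\mathbb P_x\big(\nu\le\frac{\theta-\alpha}m+2\big)\to1$ as $\varepsilon\to0$, uniformly on $[\alpha,\theta)^N$.*

Part (iii) is an elementary refinement of the counting argument of Catsigeras and Guiraud. It replaces the condition $N\ge\frac{\theta-\alpha}m\big(\frac{\theta-\alpha}m+2\big)$ of Guiraud and Tanré by $N>2p$. Part (ii) shows that this cannot be lowered by more than a bounded number of neurons, even if one discards a null set of initial states and allows any subexponential number of firings.

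**Remark 1.** The theorems concern the worst case over the weights. They do not claim that uniformly coupled networks lose stability below the threshold. We do not determine the optimal constants.

## 4 An explicit network

After an affine change of potential and a change of time unit, we assume from now on that $V_r=0$ and $\theta=\gamma=1$. This multiplies $\varepsilon$ by a constant. We put
$$\lambda=\beta-1>0,\qquad \phi_t(x)=\beta+(x-\beta)e^{-t}.$$
Let $\delta>0$ be small enough, depending only on $\beta$. The constants in $O(\cdot)$ depend only on $\beta$, and not on $\delta$.

Assume $\min(\Delta,N)\ge4\delta^{-8}$, and set
$$z=\frac{\min(\Delta,N)}N,\qquad \mu=\frac{2-z}N,\qquad u=\delta^5z,\qquad g=\lfloor u/\mu\rfloor,\qquad r=\lfloor\delta^{12}gu\rfloor .$$
Since $2-Nm=2\Delta/(N+\Delta)\ge z$, we have $\mu\ge m$. Moreover
$$\delta^{-3}\le uN/4\le g\le uN,\qquad gu\ge\delta^{10}\kappa/4. \tag{2}$$

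We divide the neurons into six groups. The groups $G_1,G_2$ have $g$ neurons each, and $Z_1,Z_2$ have $r$ neurons each. The remaining neurons are split as evenly as possible into $A$ and $B$, whose sizes lie in $[N/3,N/2]$. We write $Z=Z_1\cup Z_2$, which may be empty, and call the neurons outside $Z$ *ordinary*. Put
$$M=\lceil1/(\delta^3u)\rceil,\qquad d=\delta^4u/M,\qquad \chi=\phi_{-d}(1)-\phi_d(0)\in(1/2,1).$$

For $j$ in group $P$ and $i$ in group $Q$, let $H_{ji}=\bar H(P,Q)/|P|$, with the following total weights.

| $P\backslash Q$ | $A$ | $B$ | $G_1$ | $G_2$ | $Z_1$ | $Z_2$ |
|---|---|---|---|---|---|---|
| $A$ | $2$ | $1-(3\beta+4)u$ | $1-2\beta u$ | $1-2\beta u$ | $2$ | $2$ |
| $B$ | $1-3\beta u$ | $2$ | $1-2\beta u$ | $1-2\beta u$ | $2$ | $2$ |
| $G_1$ | $u$ | $2u$ | $(2\beta+1)u$ | $u$ | $u$ | $u$ |
| $G_2$ | $u$ | $2u$ | $u$ | $(2\beta+1)u$ | $u$ | $u$ |
| $Z_1$ | $\frac{1-(2\lambda+1)u}M$ | $r\mu$ | $\frac{1-\lambda u}M$ | $r\mu$ | $r\mu$ | $\chi$ |
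| $Z_2$ | $\frac{1-(2\lambda+1)u}M$ | $r\mu$ | $\frac{1-\lambda u}M$ | $r\mu$ | $\chi$ | $r\mu$ |

We have $|A|\mu,|B|\mu\le1-z/2$, $g\mu\le u$ and $r\mu\le\delta^{12}u^2$. Hence all the weights are at least $\mu$, and $H\in\mathcal H(N,m)$. We will also use
$$H_{ji}=O(u/g)\ \ (j\notin Z),\qquad H_{ji}\le\delta^3u/r\ \ (j\in Z,\ i\notin Z),\qquad H_{ji}\le1/r\ \ (i,j\in Z). \tag{3}$$

The network is designed to follow the cycle below, where $\{G,G'\}=\{G_1,G_2\}$. The firings are separated by a time close to $u$, and the table gives the approximate potentials just after each of them.

| Firing set | $A$ | $B$ | $G$ | $G'$ |
|---|---|---|---|---|
| (start) | $1-(2\lambda+1)u$ | $0$ | $1-\lambda u$ | $0$ |
| $G$ | $1-\lambda u$ | $(\beta+2)u$ | $0$ | $(\beta+1)u$ |
| $A\cup G'\cup Z$ | $0$ | $1-\beta u$ | $1-\lambda u$ | $0$ |
| $G\cup B\cup Z$ | $1-(2\lambda+1)u$ | $0$ | $0$ | $1-\lambda u$ |

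The last line is the first one with $G$ and $G'$ exchanged. Because $A$ and $G'$ are reset together, their final difference is fixed by the weights. This erases the timing errors of the previous cycles. The neurons of $Z$ remain near $0$ throughout, and serve only to enter the cycle from the synchronized state.

## 5 Proofs

Write $w^i=\sqrt\varepsilon W^i$ and $\Sigma=[0,1)^N$. Let $\operatorname{osc}_i[s,t]$ be the oscillation of $w^i$ on $[s,t]$. We use three elementary facts.

Since the drift is at least $\lambda$, a neuron that does not fire in $(s,t]$ satisfies
$$V^i(t)\ge V^i(s)+\lambda(t-s)+(\text{kicks received in }(s,t])+w^i_t-w^i_s. \tag{4}$$
Applying this from the last time at which the potential was nonnegative gives, whether or not $i$ fires,
$$V^i(s)\ge0\ \Longrightarrow\ V^i(t)\ge-\operatorname{osc}_i[s,t]. \tag{5}$$
Finally, variation of constants and an integration by parts show that, if $i$ does not fire in $(s,t]$,
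$$\Big|V^i(t)-\phi_{t-s}(V^i(s))-\sum_{s<\tau_n\le t}e^{-(t-\tau_n)}\sum_{j\in J(n)}H_{ji}\Big|\le\operatorname{osc}_i[s,t]. \tag{6}$$

### 5.1 Proof of the Result of Synchronization (Th. 3.2)

#### The upper bound

A *step* is a solution of $\dot v_i=\beta-v_i+h_i(t)$, with a bounded piecewise continuous control $h$, run until a coordinate reaches $1$ and followed by the firing rule. Its *cost* is $\frac12\int|h|^2dt$. It is *regular* if two conditions hold:

- every coordinate that reaches $1$ does so with positive speed;
- the firing set is unchanged when the inequality (1) is made strict.

A regular path is a finite succession of regular steps.

From any state of $\Sigma$ there is a regular step of arbitrarily small cost along which all the coordinates increase. Indeed, apply a constant control $-\eta$, with $0<\eta<\min(\lambda,1)/4$, to the coordinates that are not maximal. Equality in (1) occurs for only finitely many $\eta$. We call such steps *free*.

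**Lemma 5.1.** *Let $H\in\mathcal H(N,m)$. From every $x\in\Sigma$ there is a regular path of cost $O(\kappa)$ that ends with a synchronized firing.*

*Proof.* Decreasing $m$ if necessary, which does not change $\kappa$, we may assume $\Delta\ge1$. Put $\sigma=\Delta/p$.

If $\sigma>1/8$, then $\Delta>N/16$ and $\kappa\ge N/256$. The step $v_i(t)=x_i+t(1-x_i)$ is regular and synchronized, and it costs at most $\beta^2N/2$.

Now assume $\sigma\le1/8$. Then $\Delta\le N$, so $\Delta\sigma\le2\kappa$.

*A counting argument.* Consider a path in $\Sigma$ whose coordinates do not decrease between firings. Suppose that initially at least $N-a$ coordinates are at least $am$, for an integer $0\le a<p$. Let $n$ be the first step at which the total number of spikes reaches $p-a$. Each of these $N-a$ neurons has fired by then, and fewer than $p-a$ spikes precede step $n$. Therefore
$$|J(n)|>N-p=p-\Delta. \tag{7}$$

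Call a state of $\Sigma$ *loaded* if it has at least $N-a$ coordinates $\ge am$ for some integer $a\in(p-\Delta,p)$. If $J(n)\ne I$, then $|J(n)|<p$ and the state after step $n$ is loaded, with $a=|J(n)|$. Taking first $a=0$ and using free steps, we may thus assume that $x$ is loaded.

*One attempt.* Let $\ell=\lceil2\Delta\rceil$, and let $1-D(x)$ be the $\ell$-th largest coordinate of the loaded state $x$. More than $p-\Delta\ge\ell$ coordinates exceed $1-\sigma$, so $0<D(x)<\sigma$. Write $D=D(x)$.

Hold the $\ell$ largest coordinates constant for a time $D/(2\beta)$, with no control on the others. No neuron fires meanwhile, and the cost is at most $\beta\ell D/4$. Then use free steps up to the step $n$ of the counting argument. Fewer than $\Delta$ spikes precede this step.

If $J(n)=I$, we are done. Otherwise the final state $y$ is loaded. If $D(y)>2D$, we start a new attempt from $y$.

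Suppose instead that $D(y)\le2D$. None of the $\ell$ highest neurons of $y$ belongs to $J(n)$. Among them, those that have not fired during the attempt form a set $R$ with $|R|>\Delta$. By (7), their potentials were below $\sigma$ just before the last firing, and hence during the whole attempt. They were therefore not held, and their speed was at least $1/2$. In particular, the attempt lasted at most $2\sigma\le1/4$.

Modify the attempt by applying the control $8\beta$ to $R$ during the holding time, and keep all other controls. This costs at most $16\beta\ell D$. It raises the potentials of $R$ by at most $4D$, so they stay below $5\sigma<1$ and the earlier firings are unchanged. At the last firing they have been raised by at least $4De^{-1/4}>2D$. Hence $J(n)$ recruits $R$, with strict inequalities. Since $|J(n)|+|R|>p$, all the other neurons are then recruited with strict inequalities. The modified path is regular and ends with a synchronized firing.

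*Total cost.* The value of $D$ more than doubles between attempts and stays below $\sigma$. So there are finitely many attempts, and these values sum to at most $2\sigma$. The free steps can be given an arbitrarily small total cost. The total is thus $O(\ell\sigma)=O(\kappa)$. ∎

By Lemma A.2 with a small $t_0\le\kappa/N$, the network moves from any state of $\Sigma$ to the compact set $[0,1-t_0/2]^N$, within $\lceil p\rceil$ firings, with probability at least $e^{-O(\kappa)/\varepsilon}$. Cover this set by finitely many of the neighbourhoods that Lemma A.1 associates with the paths of Lemma 5.1. We obtain $C_0=C_0(\beta)$ and an integer $n_1$, independent of $\varepsilon$, such that for small $\varepsilon$
$$\inf_{x\in\Sigma}\mathbb P_x(\nu\le n_1)\ge e^{-C_0\kappa/\varepsilon}. \tag{8}$$

It remains to handle negative potentials. Let $U=0$ on $\Sigma$ and $U(x)=m-\min_ix_i$ elsewhere. Consider the states with $\max_ix_i\ge\alpha$, which include all the $X_n$. From such a state, (4) gives $\mathbb E_x\tau_1\le(1-\alpha)/\lambda$. By Doob's inequality, $\xi=\max_i\sup_{t\le\tau_1}|w^i_t|$ satisfies
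$$\mathbb E_x\xi\le e_\varepsilon:=2\sqrt{N\varepsilon(1-\alpha)/\lambda}.$$
At $\tau_1$, each neuron is either reset or has a potential at least $x_i-\xi+m$. Consequently
$$\mathbb E_xU(X_1)\le U(x)+e_\varepsilon-m\mathbf 1_{x\notin\Sigma}. \tag{9}$$

For small $\varepsilon$, the right side is at most $U(x)-m/2+m\mathbf 1_{x\in\Sigma}$. By (8), the expected number of visits of $(X_n)$ to $\Sigma$ before $\nu$ is at most $n_1e^{C_0\kappa/\varepsilon}$. Summing (9) up to $\min(\nu,n)$ and letting $n\to\infty$, we get
$$\mathbb E_x\nu\le 2U(x)/m+2n_1e^{C_0\kappa/\varepsilon}. \tag{10}$$
This proves Theorem 3.2(i). By the renewal property, it also shows that $\tau_n\to\infty$ almost surely for small $\varepsilon$.

#### The lower bound

We now work with the network of Section 4. A state is *trapped* if there are a labelling $\{G,G'\}=\{G_1,G_2\}$ and numbers $a,b$ with
$$|b-\lambda u|\le\delta u,\qquad |a-b-\beta u|\le\delta^2u,$$
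such that the potentials are within $\delta^3u$ of
$$1-a\ \text{ on }A,\qquad 1-b\ \text{ on }G,\qquad 0\ \text{ on }B\cup G'\cup Z,$$
with the exception of at most $2\delta^3g$ ordinary neurons and $2\delta r$ neurons of $Z$. The trapped states contain a nonempty open subset of $(0,1)^N$.

For an integer $k\ge0$, the $k$-th *window* is $[ku,(k+7)u]$. We associate with it
$$\omega_i=\operatorname{osc}_i[ku,(k+7)u],\qquad \zeta_i=\sup_{0\le s\le ku}\Big(w^i_s-w^i_{ku}-\frac{ku-s}{24u}\Big).$$
The window is *good* if
$$\sum_i\omega_i^2\le\delta^{11}gu^2\qquad\text{and}\qquad\operatorname{Card}\{i:\zeta_i\ge1/8\}\le\delta r. \tag{11}$$
An ordinary neuron is *quiet* if $\zeta_i<1/8$ and $\omega_i\le\delta^4u$. A neuron of $Z$ is quiet if $\zeta_i<1/8$ and $\omega_i\le\delta$.

When $r\ge1$ we have $\delta^{11}gu^2\le2\delta^4r$. So in a good window, at most $2\delta^3g$ ordinary neurons and $2\delta r$ neurons of $Z$ are not quiet.

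Call a set $E$ *sparse* if $|E\setminus Z|=O(\delta^3g)$ and $|E\cap Z|=O(\delta r)$. In a good window, the Cauchy–Schwarz inequality gives, for a sparse set,
$$\sum_{i\in E\setminus Z}(1+\omega_i)=O(\delta^3g),\qquad \sum_{i\in E\cap Z}(1+\omega_i)=O(\delta r). \tag{12}$$

In the next two lemmas we make the following assumptions at a time $t$.

- The interval $[t,t+2u]$ lies in a good window.
- A sparse set $E$ contains all the neurons that are not quiet. The neurons outside $E$ are called *typical*.
- The typical neurons of $Z$ have potential $O(\delta)$.
- The typical neurons of each ordinary group $P$ have potential $x_P+O(\delta^3u)$. Either $x_P=O(u)$, and we put $v_P=\beta$, or $1-x_P=O(u)$, and we put $v_P=\lambda$.

The constants in the conclusions depend on those in the assumptions. They will not accumulate from one cycle to the next, because the definition of a trapped state has explicit constants.

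We list the spikes after $t$ chronologically, with simultaneous spikes in the order $J^0,J^1,\dots$. A neuron thus reaches the threshold using only kicks that precede its spike in the list.

**Lemma 5.2.** *Consider an initial segment of the list, within $(t,t+2u]$, that contains at most $2g$ spikes of typical ordinary neurons. Then it contains no spike of a typical neuron of $Z$. It contains $O(\delta r)$ spikes of $Z$ and $O(\delta^3g)$ spikes of $E\setminus Z$.*

*Proof.* We use induction on the length of the segment. Since $\delta$ is small, the induction hypothesis implies that the segment without its last spike contains at most $r/2$ spikes of $Z$ and $3g$ ordinary spikes. By (3), these give a total kick $O(u)$ to an ordinary neuron, and at most $1/2+O(u)$ to a neuron of $Z$. Both are less than $1$. A typical neuron of $Z$ stays below $1/2+O(\delta)$, so it cannot emit the last spike.

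Suppose that $i\in E$ fires $n_i\ge1$ times in the segment. After its first spike, its drift is at most $\beta+\omega_i$ by (5). Between consecutive spikes it must gain at least $1$. Summing over these consecutive intervals gives
$$n_i-1\le1+2u(\beta+\omega_i)+\omega_i,$$
so $n_i\le3+2\omega_i$. Now (12) gives the stated bounds, with constants that do not depend on the length of the segment. ∎

**Lemma 5.3.** *Assume also that one ordinary group $L$ has $x_L=1-(\lambda+O(\delta))u$, and that $x_P\le x_L-u/2$ for the others. Let $t'$ be the first time by which every typical neuron of $L$ has fired since $t$. Then:*

*(a) $t'-t=(1-x_L)/\lambda+O(\delta^3u)\le2u$.*

*(b) In $(t,t')$ there are $O(\delta^3g)$ ordinary spikes and $O(\delta r)$ spikes of $Z$. No typical neuron outside $L$ fires in this interval.*

*(c) A typical neuron of an ordinary group $P$ that does not fire in $(t,t')$ satisfies*
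$$V^i(t'-)=x_P+v_P(t'-t)+O(\delta^3u).$$

*In particular, all but $O(\delta^3g)$ neurons of $L$ fire at $t'$.*

*Proof.* By (4), $t'\le t+2u$. Consider a typical neuron of $P$ that has not yet fired and has received a total kick $O(\delta^3u)$. By (6) and $u\le\delta^5$, its potential at time $t+s$, for $s\le2u$, is
$$x_P+v_Ps+O(\delta^3u). \tag{13}$$

Let $i$ be the first typical ordinary neuron in the list, and let $t+s_0$ be the time of its spike. By Lemma 5.2 and (3), the preceding spikes give a total kick $O(\delta^3u)$ to each ordinary neuron, so (13) applies. If $i$ were not in $L$, the typical neurons of $L$ would exceed $1$ before $t+s_0$. Hence $i\in L$ and $x_L+\lambda s_0=1+O(\delta^3u)$.

If $t'>t+s_0$, choose a typical neuron of $L$ whose first spike is at $t'$. Counting the kicks that precede the spike of $i$, it is within $O(\delta^3u)$ of the threshold at time $t+s_0$. Every further spike raises it by at least $\mu$, and its noise increments are at most $\delta^4u$. By (4), $t'-t-s_0=O(\delta^3u)$, and only $O(\delta^3u/\mu)=O(\delta^3g)$ further spikes occur before $t'$.

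In all cases (a) holds, and Lemma 5.2 applies to the whole list of spikes in $(t,t')$. This gives the counts in (b). By (3), formula (13) is then valid up to $t'$, which gives (c) and the rest of (b). ∎

**Lemma 5.4.** *Suppose that the state at a time $t_0\in[ku,(k+1)u)$ is trapped, that the $k$-th window is good, and that $V^i(t_0)\ge0$ for every quiet neuron. Then there is a firing time $t_3\in(t_0,t_0+6u]$ such that:*

- *no firing in $(t_0,t_3]$ is synchronized;*
- *the state at $t_3$ is trapped;*
- *every neuron that does not fire at $t_3$ receives at that time a kick of at least $1/2$.*

*Proof.* By (5), every quiet neuron satisfies
$$V^i\ge-\omega_i\quad\text{on }[t_0,t_0+6u]. \tag{14}$$
Let $E$ consist of the exceptional neurons of the trapped state and the neurons that are not quiet. We apply Lemma 5.3 three times. After each application we add to $E$ the $O(\delta^3g)$ neurons of $L$ that fired before $t'$.

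By (3), adding or omitting $O(\delta^3g)$ ordinary spikes changes a total kick by $O(\delta^3u)$. At a single firing time, the whole of $Z$ gives an ordinary neuron a kick of at most $2\delta^3u$.

*First firing.* Take $L=G$. We get a time $t_1$ with
$$t_1-t_0=b/\lambda+O(\delta^3u)=(1+O(\delta))u.$$
Just before $t_1$, the typical neurons of $A$ are at $1-a+b+O(\delta^3u)=1-(\beta+O(\delta^2))u$.

Follow the avalanche at $t_1$. As long as no typical ordinary neuron outside $G$ has fired, the list contains at most $g+O(\delta^3g)\le2g$ typical ordinary spikes. By Lemma 5.2, the kick to an ordinary group $P$ is then at most $\bar H(G,P)+O(\delta^3u)$. This is too small to recruit a typical neuron outside $G$. So Lemma 5.2 applies to the entire avalanche, and the kick equals $\bar H(G,P)+O(\delta^3u)$.

The typical neurons of $Z$ are still at $O(\delta)$. The standing assumptions therefore hold at $t_1$, with $x_G=0$ and
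$$x_A=1-(\lambda+O(\delta^2))u,\qquad x_B=(\beta+2+O(\delta))u,\qquad x_{G'}=(\beta+1+O(\delta))u.$$

*Second firing.* Take $L=A$. We get $t_2-t_1=(1+O(\delta^2))u$. Just before $t_2$, the typical potentials in $B$, $G$ and $G'$ are respectively
$$(2\beta+2+O(\delta))u,\qquad(\beta+O(\delta^2))u,\qquad(2\beta+1+O(\delta))u.$$
The kick from $A$ brings the typical neurons of $G'$ to $1+u+O(\delta u)$, so they fire. The combined kick from $A$ and $G'$ is at least $1+u-O(\delta^3u)$ on $G'$, and at least $3/2$ on $A\cup Z$. By (14), every quiet neuron of $A\cup G'\cup Z$ fires at $t_2$, including those in $E$. We remove these quiet neurons from $E$.

Until a typical neuron of $B\cup G$ fires, the spikes at $t_2$ come from $A\cup G'\cup Z\cup E$. They give each group $P\in\{B,G\}$ a total kick $\bar H(A,P)+\bar H(G',P)+O(\delta^3u)$, which recruits no typical neuron. The standing assumptions hold at $t_2$, with $x_A=x_{G'}=0$ and
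$$x_B=1-(\beta+O(\delta))u,\qquad x_G=1-(\lambda+O(\delta^2))u.$$

*Third firing.* Take $L=G$. We get $t_3-t_2=(1+O(\delta^2))u$. The typical neurons of $B$ are then at $1-(1+O(\delta))u$. They receive $2u-O(\delta^3u)$ from $G$, so they fire. Their spikes give a kick of at least $1/2$ to every group.

As at the second firing, every quiet neuron of $B\cup G\cup Z$ fires, and no quiet neuron of $A\cup G'$ does. Up to $O(\delta^3u)$, the latter end at
$$1-(3\beta-1)u+\beta(t_3-t_2)\ \text{ on }A,\qquad 1-(2\beta-1)u+\beta(t_3-t_2)\ \text{ on }G'.$$

Let $1-a'$ and $1-b'$ be the potentials at $t_3$ of one quiet neuron of $A$ and one of $G'$. Then
$$b'=\lambda u+O(\delta^2u),\qquad a'-b'=\beta u+O(\delta^3u).$$
Two quiet neurons of $A$, or of $G'$, were both reset at $t_2$ and have since received the same kicks. By (6), they differ by at most $2\delta^4u$.

Each of these three errors is smaller, by a factor $O(\delta)$, than the definition of a trapped state requires. So the state at $t_3$ is trapped, with $G$ and $G'$ exchanged, and the only exceptional neurons are those that are not quiet. At every firing in $(t_0,t_3]$ some typical neuron stayed silent, so none of these firings was synchronized. ∎

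**Lemma 5.5.** *Let $\Lambda=\delta^{11}gu/500$. For small $\varepsilon$ and every trapped $x\in\Sigma$,*
$$\mathbb P_x(\nu\le e^{\Lambda/\varepsilon})\le e^{-\Lambda/\varepsilon}.$$

*Proof.* Let $n=\lceil e^{\Lambda/\varepsilon}\rceil$. By Lemma A.3, the windows $0,\dots,6n$ are all good outside an event of probability at most $e^{-\Lambda/\varepsilon}$. When they are all good, we apply Lemma 5.4 $n$ times in succession, which gives $\nu>n$.

We only need to check that the quiet neurons are nonnegative at the start $t$ of each cycle. This is clear for $t=0$. Otherwise, suppose that $V^i(t)<0$, and let $s<t$ be the last time at which $V^i\ge0$. The interval $(s,t]$ contains at least $\max\{1,(t-s)/(6u)\}$ ends of cycles. At each of them, $i$ received a kick of at least $1/2$. By (4),
$$w^i_s-w^i_t\ge\frac14+\frac{t-s}{24u}.$$
Hence $\zeta_i+\omega_i\ge1/4$ in the window of index $\lfloor t/u\rfloor$, and $i$ is not quiet. ∎

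By (2), $\Lambda\ge\delta^{21}\kappa/2000$. This proves Theorem 3.2(ii).

#### The case $N>2p$

Choose $\eta>0$ with $N>(2+3\eta)p$ and $(1+2\eta)p\le\lfloor p\rfloor+1$. Put
$$n'=\lceil|\alpha|p\rceil,\qquad n_*=n'+\lfloor p\rfloor+1\le(1-\alpha)p+2,\qquad T=n_*(1-\alpha+\eta)/\lambda.$$
With probability tending to one, $\operatorname{osc}_i[0,T]\le\eta$ for all $i$. On this event, (4) gives $\tau_{n_*}\le T$. By (4) and (5), all the potentials are at least $-\eta$ on $[\tau_{n'},T]$, where $\tau_0=0$.

Let $n\le n_*$ be the first index at which the number of spikes after $\tau_{n'}$ reaches $(1+2\eta)p$. By (4), every neuron fires in $(\tau_{n'},\tau_n]$. Hence
$$|J(n)|>N-(1+2\eta)p>(1+\eta)p,$$
which forces $J(n)=I$. This proves Theorem 3.2(iii). ∎

### 5.2 Proof of the Result of Stability (Th. 3.1)

Part (iii) follows from Theorem 3.2(i), since $f_\varepsilon=1/\mathbb E_0\nu$.

For part (i), we show that a lasting loss of synchronization has a cost bounded below independently of $N$ and $m$.

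**Lemma 5.6.** *There is $c_0=c_0(\beta)>0$ such that, if $Nm\ge15/8$ and $H\in\mathcal H(N,m)$, then $\mathbb P_0(\nu>\lceil p\rceil)\le e^{-c_0/\varepsilon}$ for small $\varepsilon$. Moreover, $\mathbb P_0(\nu>1)\to0$.*

*Proof.* Let $\eta=1/10$. Outside an event of probability at most $e^{-c_0/\varepsilon}$, we have $\operatorname{osc}_i[0,2/\lambda]\le\eta$ for all $i$. Then every neuron fires before $2/\lambda$ by (4), and all the potentials are at least $1-2\eta$ at $\tau_1-$ by (6).

Let $n$ be the first index by which all the neurons have fired. Applying (4) to a neuron whose first spike is at $\tau_n$, we see that fewer than $3\eta p$ spikes precede $\tau_n$. Thus $n\le\lceil p\rceil$ and
$$m|J(n)|\ge15/8-3\eta>1+\eta.$$
By (5), $J(n)=I$.

For the last assertion, which is also contained in the stability theorem of Guiraud and Tanré, take $\eta=\min(m/2,1/10)$. The first spike then recruits every neuron. ∎

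Assume $\kappa\le\min\{1/256,\ c_0/(2C_0)\}$. Then $Nm\ge15/8$, since otherwise $\Delta>N/15$ and $\kappa>1/225$. Put $n_0=\lceil p\rceil$. By (9), $\mathbb E_0U(X_{n_0})\le n_0e_\varepsilon$. The Markov property, (10) and Lemma 5.6 give
$$\mathbb E_0\nu-1\le n_0\mathbb P_0(\nu>1)+\frac{2n_0e_\varepsilon}m+2n_1e^{(C_0\kappa-c_0)/\varepsilon}\longrightarrow0.$$
This proves part (i).

For part (ii), assume $\kappa\ge4\delta^{-22}$. Then $\min(\Delta,N)\ge\kappa$, so the network of Section 4 is defined. By (2), it has $r\ge1$.

**Lemma 5.7.** *In this network there is a regular path from $(0,\dots,0)$, of cost $O(r)$ and with no synchronized firing, whose last firing set is $Z$. At its end the ordinary potentials are positive, and within $O(\delta^4u)$ of*
$$1-(2\lambda+1)u\ \text{ on }A,\qquad 1-\lambda u\ \text{ on }G_1,\qquad 0\ \text{ on }B\cup G_2.$$

*Proof.* Let $y=\phi_{-d}(1)<1$. Without control, a neuron starting from $0$ reaches $1$ at time $T_0=\log(\beta/\lambda)$. Apply to $Z_1$ alone the constant control that brings it to $y-(4+2u+\chi)$ at time $T_0$. This control has modulus at most $7\beta$, so it costs $O(r)$. At $T_0$ all the neurons outside $Z_1$ fire, and their kicks bring $Z_1$ to $y$.

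With no further control, $Z_1$ fires after a time $d$ and brings $Z_2$ to $\phi_d(0)+\chi=y$. The two groups then fire alternately at intervals $d$. We let $M-2$ such firings take place.

During the next interval, apply the control $2\beta$ to the lower of the two groups, at cost $O(r)$. It gains
$$2\beta(1-e^{-d})>\lambda(e^d-1)=1-y,$$
so it is recruited with a strict inequality. Both groups are now reset, and they have fired $M$ times in total.

These firings give total kicks $1-(2\lambda+1)u$ to $A$, $1-\lambda u$ to $G_1$, and $Mr\mu\le2\delta^9u$ to $B\cup G_2$. The time elapsed since $T_0$ is at most $Md=\delta^4u$, so the drift contributes $O(\delta^4u)$. No ordinary neuron fires after $T_0$, and all the steps are regular. ∎

Apply Lemma A.1 to this path. With probability at least $e^{-O(r)/\varepsilon}$, the network goes from the synchronized state to a trapped state without a synchronized firing. This state lies in $\Sigma$, because $Z$ has just been reset and the other potentials are positive. Lemma 5.5 and the strong Markov property give, for small $\varepsilon$,
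$$\mathbb E_0\nu\ge\tfrac12e^{(\Lambda-O(r))/\varepsilon}.$$
Since $r\le\delta^{12}gu=500\,\delta\Lambda$, we have $\Lambda-O(r)\ge\Lambda/2$ for small $\delta$. As $\Lambda\ge\delta^{21}\kappa/2000$, part (ii) follows. ∎

## Appendix: Large Deviation Estimates

**Lemma A.1.** *Consider a regular path from $x$ to $y$, with firing sets $J_1,\dots,J_n$ and cost less than $a$. For every neighbourhood $\mathcal O'$ of $y$ there is a neighbourhood $\mathcal O$ of $x$ such that, for small $\varepsilon$,*
$$\inf_{x'\in\mathcal O}\mathbb P_{x'}\big(J(l)=J_l\text{ for }l\le n,\ X_n\in\mathcal O'\big)\ge e^{-a/\varepsilon}.$$

*Proof.* By the strong Markov property, choosing the neighbourhoods backwards, it suffices to treat one step $v$, of duration $\tau$. Extend its control by its left limit for a short time, so that the cost remains below $a$, and extend $v$ without reset. The coordinates that reach $1$ at $\tau$ cross it with positive speed.

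Suppose that $x'$ is close to $x$ and that $w$ lies in a narrow uniform tube around $\int_0^\cdot h$. Then $\tau_1$ is close to $\tau$, and $V(\tau_1-)$ is close to $v(\tau)$. The first neuron to fire is one of those with $v_i(\tau)=1$. It recruits all the others with $v_i(\tau)=1$, because the weights are at least $m$. The remaining inequalities that determine the firing set are strict, so they persist. Thus $J(1)=J_1$ and $X_1\in\mathcal O'$.

The tube does not depend on $x'$. By Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3), an open tube around $\int_0^\cdot h$ satisfies
$$\liminf_{\varepsilon\to0}\varepsilon\log\mathbb P(w\in\text{tube})\ge-\tfrac12\int|h|^2>-a.\qquad∎$$

The next lemma provides uniformity for initial states arbitrarily close to the threshold.

**Lemma A.2.** *Fix $t_0>0$, small enough in terms of $\beta$. For small $\varepsilon$ and every $x\in\Sigma$, with probability at least $e^{-O(Nt_0)/\varepsilon}$ the network visits $[0,1-t_0/2]^N$ after at most $\lceil p\rceil$ firings.*

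*Proof.* We first reach $[0,1-\varepsilon]^N$. Let $x_j$ be the largest coordinate, and suppose that $\rho=1-x_j<\varepsilon$. The process
$$Y(s)=\big(V(\rho^2s/\varepsilon)-x\big)/\rho$$
is a standard Brownian motion plus a drift whose coordinates are bounded by $\beta+1$, until it leaves $(-1,1)^N$. No neuron fires before this exit.

Brownian motion has a positive probability of leaving this cube before time $1$, through the face $y_j=1$, at a point with positive coordinates. By Girsanov's theorem and the Cauchy–Schwarz inequality, $Y$ does so with probability at least some $q=q(N,\beta)>0$. On this event, every potential increases by an amount in $[0,\varepsilon]$ between time $0$ and $\tau_1-$.

Repeat this until the state is in $[0,1-\varepsilon]^N$, but at most $\lceil p\rceil$ times. If all $\lceil p\rceil$ repetitions are made, every neuron has fired. Each potential is then a sum of weights, possibly empty, plus a number in $[0,\lceil p\rceil\varepsilon]$. Only finitely many sums of weights are smaller than $1$, so for small $\varepsilon$ the state is in $[0,1-\varepsilon]^N$. This set is therefore reached with probability at least $q^{\lceil p\rceil}$.

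Now start from $x\in[0,1-\varepsilon]^N$. Let $\mathbb Q$ be the law obtained by adding the drift $-(\beta+1)$ on $[0,t_0]$ to the coordinates with $x_i\ge1/2$, and let $\tilde w$ be the noise under $\mathbb Q$. Consider the event
$$|\tilde w^i_t|\le t_0/8\quad\text{and}\quad\tilde w^i_t-t<\varepsilon\qquad\text{for all }i\text{ and }t\le t_0.$$
Its $\mathbb Q$-probability is at least $(1-e^{-2})^N-o(1)$.

On this event, the coordinates with $x_i\ge1/2$ stay positive and satisfy $V^i(t)\le x_i-t+\tilde w^i_t<1$. The others stay below $3/4$ and end above $t_0/8$. So no neuron fires and $V(t_0)\in[0,1-t_0/2]^N$. Girsanov's formula gives $d\mathbb P/d\mathbb Q\ge e^{-O(Nt_0)/\varepsilon}$ on the same event. The factors that do not depend on $\varepsilon$ are absorbed for small $\varepsilon$. ∎

**Lemma A.3.** *For small $\varepsilon$, uniformly in $k$, the $k$-th window fails to be good with probability at most $\exp(-\delta^{11}gu/(200\varepsilon))$.*

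*Proof.* The reflection principle gives $\mathbb P(\omega_i\ge y)\le2e^{-y^2/(56u\varepsilon)}$, and hence $\mathbb E\,e^{\omega_i^2/(112u\varepsilon)}\le3$. By independence, the first condition in (11) fails with probability at most $3^Ne^{-\delta^{11}gu/(112\varepsilon)}$.

After reversing time, $\zeta_i$ is bounded by the supremum of a Brownian motion with variance $\varepsilon$ and drift $-1/(24u)$. Thus $\mathbb P(\zeta_i\ge1/8)\le e^{-1/(96u\varepsilon)}$. If the second condition fails, at least $\lfloor\delta r\rfloor+1\ge\delta^{13}gu/2$ of these independent events occur. This has probability at most $2^Ne^{-\delta^{13}g/(192\varepsilon)}$. Since $u\le\delta^2$, the result follows. ∎
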